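# The Price of a Stable Code: Power Laws for Recoding in Winner-Take-All Networks with Arbitrary Learning Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grossberg (1976a) asked how a network of fixed size can keep a stable code however many patterns it receives. This paper treats the question for all learning rules at once. A network of $N$ cells classifies by the largest linear signal. Its weights may be changed by any rule, with randomization and unlimited memory, and each cell acquires a fixed prototype when first used. The patterns lie in $k$ balls of radius $\rho$. A pattern is *lost* if it is farther than $\alpha\rho$ from its prototype, where $\alpha>1$, or if it is ever recoded.

Fix $0<\eta<1$ and $k\ge C(\eta)\alpha^2$, and take the worst case over dimensions, scales, and schedules fixed in advance. For large $N$, the best network loses a fraction $N^{1-(1\pm\eta)\alpha^2}$ of the patterns. For large $M$, coding $M$ patterns without loss takes $M^{(1\pm\eta)/\alpha^2}$ cells. The lower bounds come from one slowly drifting Gaussian cloud, and the first holds for arbitrary convex classes. By contrast, $k$ cells suffice for every $M$ if $k\le\alpha^2/4$, or if $\alpha\ge2$ and mismatched cells can be reset in a search.

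## 1. Introduction

This paper analyses how much a winner-take-all network must forget in order to keep learning. Grossberg (1976a) studied a model in which each feature detector responds to a convex set of patterns and is tuned by the patterns it wins. He proved that a sparse initial code persists under every practice schedule. He also showed that a drift in the schedule can recode nearly all the detectors, and that satiation does not prevent this. Later examples need only four periodically presented patterns (see Grossberg, 1987). These difficulties led to adaptive resonance theory, in which a cell that mismatches the input is reset and a search continues (Grossberg, 1976b; Carpenter and Grossberg, 1987).

Each example defeats a particular learning law. None excludes the possibility that a better law, or a better control of gains and learning rates, would stabilize the original architecture. We show that no such law exists if the classes are to remain selective, and we find the exponent that governs the least possible loss.

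The closest lower bounds concern online clustering. Ackerman and Dasgupta (2014) showed that bounded memory prevents the detection of certain well-separated clusters, and that extra centers help. Lattanzi and Vassilvitskii (2017) bounded how often centers must change. Dumitrescu and Tóth (2017) and Moseley et al. (2023) studied irrevocable labels, without requiring convex classes. Vander Woude et al. (2023) bounded the number of parts of a fixed partition that meet some small ball. The obstruction found here is different. It survives unlimited memory and free adaptation of the partition, and for $\alpha\ge2$ it disappears if either convexity or irrevocability is dropped.

Several tools are borrowed. Random Gaussian half-spaces are used as in Karger et al. (1998) and in locality-sensitive hashing, where an exponent $1/\alpha^2$ also occurs (Andoni and Indyk, 2006; O'Donnell et al., 2014). The time-dependent exponent in our lower bound imitates the proof of hypercontractivity by Gross (1975). Lemma 4 is a core-set argument in the manner of Bădoiu and Clarkson (2003).

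The following sections state and interpret the results. The proofs are in the Appendix.

## 2. The Coding Process

A *pattern* is a vector $\theta\in\mathbb R^n$ with $\theta_i\ge0$ and $\sum_i\theta_i=1$. Distances are Euclidean. Given classifying vectors $z^{(1)},\dots,z^{(N)}$, cell $j$ receives the signal

$$S_j=\theta\cdot z^{(j)}. \tag{1}$$

The *choice rule* assigns $\theta$ to the cell with the largest signal, ties going to the least index. Each cell therefore responds to a convex set.

Because patterns are normalized, every affine function of $\theta$ has the form (1). A constant added to all weights makes them positive without changing any choice. Thus (1) includes biases, satiation gains, nonspecific arousal, and nearest-neighbor rules.

A *schedule* is a sequence $\theta^{(1)},\dots,\theta^{(M)}$ of patterns, one per trial. A *choice network* with $N$ cells is any measurable procedure, possibly randomized, of the following kind. On trial $t$ it sees $\theta^{(t)}$ and selects $N$ classifying vectors, using the whole past if it wishes. The cell that these vectors choose for $\theta^{(t)}$ is the *code* of that pattern. The network may also leave the pattern uncoded, as happens when all signals fall below a quenching threshold. When cell $j$ first codes a pattern, the network gives it a *prototype* $\pi_j\in\mathbb R^n$. The prototype is selected freely and then stays fixed. It need not be related to $z^{(j)}$.

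Fix a tolerance $R$. The pattern presented on trial $t$ is *retained* if it has a code $j$ and two requirements hold:

(A) *Selectivity:* $|\theta^{(t)}-\pi_j|\le R$.

(B) *Stability:* the classifying vectors of every later trial also assign $\theta^{(t)}$ to cell $j$.

Otherwise it is *lost*. Without (A), one cell could code everything.

A schedule is *$(k,\rho)$-clustered* if its patterns lie in a union of $k$ closed balls of radius $\rho$. The balls may overlap. The network may know $n,k,\rho,R,M$, but not the balls. The schedule does not depend on the network's random choices. Throughout,

$$\alpha=R/\rho>1 .$$

## 3. Choice vs. Search as Mechanisms of Stable Coding

If $\alpha\ge2$, clustered schedules are easy to code by search. Test the committed cells in order of seniority, and reset each one whose prototype is farther than $R$ from the input. Accept the first cell that is not reset. If all are reset, commit a new cell with the input as its prototype. This is the leader algorithm (Hartigan, 1975), the simplest form of the match-and-reset cycle. It loses no pattern. Its prototypes are more than $2\rho$ apart, so it uses at most $k$ cells.

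Each class of this search is a ball with earlier balls removed, and need not be convex. A choice network can do as well when there are few clusters, by giving each new cell a larger handicap than its predecessors.

**Theorem 1 (Few Clusters).** *If $k\le\alpha^2/4$, a deterministic choice network with $k$ cells retains every pattern of every $(k,\rho)$-clustered schedule.*

No separation between the clusters is needed. The next section shows that the order $\alpha^2$ cannot be improved, even with any fixed number of extra cells.

## 4. Why Does Drift Force Recoding?

We begin with a heuristic calculation. Draw patterns from a high-dimensional Gaussian cloud with unit variance in each coordinate. Let its center perform a slow random walk until a new pattern has variance about $\alpha^2$ in each coordinate, relative to the starting point. The early prototypes are then too far away, so fresh cells must code the final cloud.

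Suppose that the class of a fresh cell is a half-space at distance $D$ from the initial center. It takes a fraction $p\approx e^{-D^2/2}$ of the initial cloud from the old cells. Its expected share of the final cloud is about $e^{-D^2/2\alpha^2}=p^{1/\alpha^2}$. Covering the final cloud requires $\sum_j p_j^{1/\alpha^2}\gtrsim1$. By concavity, the recoded fraction $\sum_jp_j$ is then at least about $N^{1-\alpha^2}$.

This calculation ignores learning, since a network can reshape its classes after seeing each step. The proof shows that reshaping does not improve the exponent. Once a convex class holds an appreciable part of the cloud, its old patterns nearly determine its centroid. The centroid in turn bounds how much of the next cloud the class can win.

**Theorem 2 (Drifting Patterns).** *For each $\eta\in(0,1)$ there is a constant $C=C(\eta)$ with the following property. Fix $\alpha>1$ and $k\ge C\alpha^2$, and put $a=(1+\eta)\alpha^2$. Suppose that $N$ is large and*

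$$N^a\le M\le N^{3a},\qquad n\ge C\alpha^2\log N,\qquad 0<\rho\le (C\alpha^4\log N)^{-1}.$$

*Then there is a random $(k,\rho)$-clustered schedule of length $M$ on which every choice network with $N$ cells loses more than $N^{1-a}M$ patterns, with probability $1-o(1)$ as $N\to\infty$. The $o(1)$ is uniform over networks. Moreover:*

*(i) If $M\ge N^{a+1}$, the same holds when the network may use, on each trial, any $N$ disjoint convex sets as its classes.*

*(ii) Suppose instead that a choice network may change its prototypes on every trial, and that (B) only requires the prototype read out for a pattern to stay the same, whichever cell supplies it. If $M\ge N^{2a}$, more than $N^{2-2a}M$ patterns are lost with probability $1-o(1)$.*

*Remarks.* One distribution of schedules defeats every learning rule, and it never inspects the network. The number of clusters stays fixed as $N$ grows. The bound on $\rho$ serves only to fit the schedule inside the set of normalized patterns.

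By (i), the obstruction is convexity, the property that makes a detector respond to averages of the patterns it codes. By (ii), a power law persists when a category is represented by a pool of cells that can exchange patterns or move to other pools.

Tunable prototypes do not restore perfect stability either. Suppose that a network never recodes, and keeps every past pattern within $R$ of the *current* prototype of its cell. The first pattern coded by each cell then serves as a fixed prototype with tolerance $2R$. Theorem 2 therefore applies with $2\alpha$ in place of $\alpha$.

## 5. Reserve Detectors as a Stabilizing Mechanism

The heuristic calculation also suggests a good network. Prepare many random detectors whose thresholds are so high that current patterns rarely excite them. Hold each detector in reserve until the environment has moved in a direction to which it is sensitive. Then release it, with priority over all detectors released earlier. A reserve detector seldom covers an old pattern, while a pattern that has drifted far is very likely to excite some detector.

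**Theorem 3 (Reserve Detectors).** *Fix $k\ge1$ and $1<a<\alpha^2$. There is a constant $B=B(k,\alpha,a)$ such that the following hold for all large integers $L$, uniformly in $n$, $\rho$, and the $(k,\rho)$-clustered schedule.*

*(i) A randomized choice network with at most $BL$ cells loses each pattern with probability at most $L^{1-a}$, whatever the length of the schedule.*

*(ii) If $M\le L^a$, a randomized choice network with at most $BL$ cells loses no pattern, with probability $1-o(1)$ as $L\to\infty$.*

These networks use stored patterns to compute their weights. They show that Theorem 2 is sharp, and are not proposed as physiological models.

## 6. The Price of a Stable Code

Fix $k$ and $\alpha$. Define the optimal loss of $N$ cells by

$$\beta(N)=\sup_{n,\rho,M}\ \inf_{\text{networks}}\ \sup_{\text{schedules}}\ \frac{\mathbb E(\text{number of lost patterns})}{M},$$

where the schedules are $(k,\rho)$-clustered and have length $M$. Let $N^*(M)$ be the least $N$ such that, for all $n$ and $\rho$, some choice network with $N$ cells codes each such schedule without loss with probability at least $1/2$.

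**Theorem 4 (Power Laws).** *Let $0<\eta<1$, $\alpha>1$, and $k\ge C(\eta)\alpha^2$. For all sufficiently large $N$ and $M$,*

$$\tfrac12N^{\,1-(1+\eta)\alpha^2}\le\beta(N)\le N^{\,1-(1-\eta)\alpha^2}, \tag{2}$$

$$M^{(1-\eta)/\alpha^2}\le N^*(M)\le M^{(1+\eta)/\alpha^2}. \tag{3}$$

*Remarks.* The exponents tend to $1-\alpha^2$ and $1/\alpha^2$ as $k$ increases. For example, if the tolerance equals the diameter of a cluster, they tend to $-3$ and $1/4$. A choice network then needs about $M^{1/4}$ cells, while the search of Section 3 needs $k$.

Grossberg observed that more cells make a fixed set of patterns easier to stabilize. Equation (3) says how many are needed. It also supports his conclusion that the architecture must change, since no learning law suffices. It does not single out feedback as the only remedy, because other mechanisms can also produce nonconvex classes.

The results are asymptotic, and the constants are large. They concern choice, not partial contrast. Stability means that a code persists once it is assigned, as in Grossberg's theorem on sparse patterns. This is stronger than eventual stabilization after finitely many recodings.

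## Appendix

Unused cells in our constructions are given signals too small ever to win.

### Proof of Theorem 1

When $J$ cells are committed, assign $\theta$ to the least $j$ attaining

$$V(\theta)=\min_{j\le J}\big\{|\theta-\pi_j|^2+4\rho^2(j-1)\big\}.$$

This is a choice rule, since the term $|\theta|^2$ is common to all cells. If a new pattern has $V(\theta)>4\rho^2J$, or if $J=0$, first commit cell $J+1$ with $\pi_{J+1}=\theta$. That cell then wins $\theta$ with value $4\rho^2J$.

By induction, every pattern presented so far has $V\le4\rho^2J$. The next cell has value at least $4\rho^2J$ everywhere and loses ties, so it recodes nothing. A new prototype satisfies $|\pi_{J+1}-\pi_j|^2>4\rho^2(J-j+1)\ge4\rho^2$ for all $j\le J$. Hence no ball contains two prototypes, and $J\le k$. Every pattern is therefore within $2\rho\sqrt k$ of its prototype. This holds for any $k$, and $2\rho\sqrt k\le R$ when $k\le\alpha^2/4$. ∎

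### Proof of Theorem 2

We use three standard facts. Here $\gamma$ is the standard Gaussian measure on $\mathbb R^m$.

**(F1)** If $y$ has law $\gamma$ and $0<\delta<1$, then $\Pr\{\,||y|^2-m|\ge\delta m\}\le2e^{-\delta^2m/8}$. Among balls of a given radius, the centered ball has the largest measure (Anderson, 1955).

**(F2)** If $P$ is convex, then $w\mapsto\gamma(P-w)$ is log-concave (Prékopa, 1973).

**(F3)** Let a family $\mathcal A$ cut at most $\Gamma$ subsets out of any $2r$ points. Let $\mu_r$ be the empirical measure of $r$ independent samples from $\mu$. With probability at least $1-4\Gamma e^{-r\zeta/4}$, every $S\in\mathcal A$ satisfies $\mu(S)-\mu_r(S)\le\sqrt{\zeta\mu(S)}$, and hence $\mu(S)\le2\mu_r(S)+\zeta$. This is the relative deviation bound of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993).

**Lemma 1.** *Let $p=\gamma(P)>0$, and let $b=p^{-1}\int_Py\,d\gamma$ be the centroid of $P$. Then $|b|^2\le2\log(1/p)$. If $P$ is convex, then $\gamma(P-w)\le pe^{b\cdot w}$ for all $w$.*

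*Proof.* Jensen's inequality gives $e^{|b|^2}\le p^{-1}\int_Pe^{b\cdot y}d\gamma\le p^{-1}e^{|b|^2/2}$. The function $\log\gamma(P-w)$ has gradient $b$ at $w=0$, and it is concave by (F2). ∎

For sets of measure zero we put $b=0$.

**Step 1: The schedule.** Put

$$\delta=\frac{\eta}{10},\qquad K=\frac{32}{\delta^2},\qquad \ell=\log N,\qquad m=\lceil Ka\ell\rceil,$$

$$A=\alpha^2\,\frac{1+\delta}{1-\delta},\qquad T=\left\lceil\frac{4K(A-1)}{\delta^2}\right\rceil,\qquad s^2=\frac{A-1}{T}\le\frac{\delta^2}{4K}.$$

For a suitable $C(\eta)$ we have $T+1\le k$ and $m+1\le n$. Note that $T$ does not depend on $N$.

We first work in $\mathbb R^m$, in units where $\rho^2=(1+\delta)m$. Then $R^2=(1-\delta)Am$. Let $x_0=0$ and $x_{u+1}=x_u+w_u$, where the $w_u$ are independent with law $\mathcal N(0,s^2I)$. Let $\gamma_u=\mathcal N(x_u,I)$. Divide the trials into consecutive blocks $u=0,\dots,T$, each of size at least $M/(2T+2)$. Given the walk, draw all patterns independently, using $\gamma_u$ in block $u$.

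Since $e^{-\delta^2m/8}\le N^{-4a}$, (F1) shows that the following event has probability $1-o(1)$.

**(E1)** For every $u$, all patterns of block $u$ lie within $\rho$ of $x_u$, and $|w_u|^2\le2s^2m\le\delta^2a\ell$.

On (E1) the schedule is $(k,\rho)$-clustered and lies within $(T+1)\rho$ of the origin. A face of the pattern simplex with $m+1$ vertices contains an $m$-dimensional ball of radius $1/(m+1)$. For large enough $C(\eta)$, the bound on $\rho$ in the theorem therefore lets a fixed similarity place the schedule in this face at the required scale. Choice rules restrict to affine choice rules on $\mathbb R^m$. Projecting the prototypes onto the affine hull of the face only shortens their distances to patterns.

The schedule in the theorem is this one conditioned on (E1). Conditioning changes probabilities by $o(1)$. We may thus analyse the unconditioned schedule, letting the network act arbitrarily once it receives an inadmissible input.

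Let $\mathcal F_u$ be generated by the network's random seed, the centers $x_0,\dots,x_u$, and blocks $0,\dots,u$. Then $w_u$ is independent of $\mathcal F_u$. Let $h_u:\mathbb R^m\to\{1,\dots,N\}$ be the choice rule at the end of block $u$, with convex classes $P_j^u=\{h_u=j\}$. Let $J$ be the set of cells that have prototypes at the end of block $0$.

Given $\mathcal F_0$, each pattern of block $T$ has law $\mathcal N(0,AI)$. By (F1), the next event fails with probability at most $2NM\cdot N^{-4a}=o(1)$.

**(E2)** Every pattern of block $T$ is farther than $R$ from every $\pi_j$ with $j\in J$.

**Step 2: From patterns to measures.** Let $\mathcal A$ consist of all sets $\{h\ne h'\}$ and $\{h\in I,\ h'\in I'\}$, where $h,h'$ are affine choice rules with $N$ cells and $I,I'$ are sets of cells.

The values of a rule on $2r$ points are determined by the signs of at most $2rN^2$ linear forms in its $N(m+1)$ parameters. In general, $f$ linear forms in $d$ variables have at most $(2f+1)^d$ sign vectors. Hence $\log\Gamma=O(N\ell^2)$ for $r\le M$. Apply (F3) to each block, conditionally on the walk, with $\zeta=N\ell^3/M\le\ell^3N^{1-a}$. The following event has probability $1-o(1)$.

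**(E3)** For every $u$, each $S\in\mathcal A$ containing at most $N^{1-a}M$ patterns of block $u$ satisfies $\gamma_u(S)\le\varepsilon$, where $\varepsilon=2\ell^3N^{1-a}$.

Suppose that (E1)–(E3) hold and that at most $N^{1-a}M$ patterns are lost. A pattern of block $0$ with $h_0\notin J$ is lost. So is a pattern of block $u$ with $h_u\ne h_{u+1}$. By (E2), so is a pattern of block $T$ with $h_T\in J$. Therefore

$$\gamma_0(h_0\notin J)\le\varepsilon,\qquad\gamma_u(h_u\ne h_{u+1})\le\varepsilon\ \ (u<T),\qquad\gamma_T(h_T\in J)\le\varepsilon. \tag{A1}$$

It remains to prove that (A1) and (E1) hold together with probability $o(1)$.

**Step 3: One step of the drift.** Let $|w|^2\le\delta^2a\ell$. Since $b\cdot w\le\delta|b|^2/2+|w|^2/(2\delta)$, Lemma 1 gives, for every convex $Q$,

$$\gamma(Q-w)\le\gamma(Q)^{1-\delta}N^{\delta a/2}. \tag{A2}$$

The next lemma allows the new class $P'$ to be chosen after $w$ is known.

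**Lemma 2.** *Let $P,P'$ be convex, with $\gamma(P\triangle P')\le\nu$ and $\nu\ge N^{-a}$. Let $p$ and $b$ be the measure and centroid of $P$. If $|w|^2\le\delta^2a\ell$ and $N$ is large in terms of $a$, then*

$$\gamma(P'-w)\le4pe^{b\cdot w}+(\ell^2\nu)^{1-\delta}N^{\delta a/2}.$$

*Proof.* Let $p'$ and $b'$ be the measure and centroid of $P'$. If $p'\le\ell^2\nu$, use (A2). Otherwise $\nu<\ell^{-2}$ and $p\ge p'/2\ge\nu$. Put $D=\sqrt{2a\ell}$, so that $|b|\le D$ by Lemma 1.

The function $x\sqrt{\log(1/x)}$ increases on $(0,e^{-1/2})$. By Lemma 1, every set $S$ with $\gamma(S)\le\nu$ therefore satisfies $|\int_Sy\,d\gamma|\le\nu D$. Apply this to $P\setminus P'$ and $P'\setminus P$ to obtain

$$p'|b'-b|\le|p'b'-pb|+|p-p'|\,|b|\le3\nu D.$$

Thus $|(b'-b)\cdot w|\le3D|w|/\ell^2=O(1/\ell)$, which is at most $\log2$ for large $N$. Lemma 1 now gives $\gamma(P'-w)\le p'e^{b'\cdot w}\le4pe^{b\cdot w}$. ∎

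**Step 4: The growth of fresh classes.** Define

$$\frac1{q_u}=1+\frac{(T-u)s^2}{1-\delta},\qquad\Psi_u=\sum_{j\notin J}\gamma_u(P_j^u)^{q_u}.$$

Then $q_0\le q_u\le q_T=1$. Since $s^2\le\delta$, we have $q_u\le q_{u+1}(1-s^2q_{u+1})$. Also $1/q_0\le A/(1-\delta)$, so

$$\kappa:=a(1-2\delta)q_0-1\ \ge\ \frac{(1+\eta)(1-4\delta)}{1+\delta}-1\ >\ 0.$$

Let $P$ be an $\mathcal F_u$-measurable set. Put $p=\gamma_u(P)$ and $q=q_{u+1}$, and let $b$ be the centroid of $P-x_u$. The Gaussian moment generating function and Lemma 1 give

$$\mathbb E\big[(pe^{b\cdot w_u})^{q}\mid\mathcal F_u\big]=p^qe^{q^2s^2|b|^2/2}\le p^{\,q(1-s^2q)}\le p^{\,q_u}. \tag{A3}$$

Define events $G_u\in\mathcal F_u$ by $G_0=\{\gamma_0(h_0\notin J)\le\varepsilon\}$ and

$$G_{u+1}=G_u\cap\{|w_u|^2\le\delta^2a\ell\}\cap\{\gamma_u(h_u\ne h_{u+1})\le\varepsilon\}.$$

On $G_0$, concavity gives $\Psi_0\le N(\varepsilon/N)^{q_0}\le N^{-\kappa}$ for large $N$.

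On $G_{u+1}$, the numbers $\nu_j=\gamma_u(P_j^u\triangle P_j^{u+1})+N^{-a}$ sum to at most $3\varepsilon$. Apply Lemma 2 to $P_j^u-x_u$ and $P_j^{u+1}-x_u$, writing $p_j,b_j$ for the measure and centroid of the former. With $q=q_{u+1}$, the inequality $(x+y)^q\le x^q+y^q$ and concavity yield

$$\begin{aligned}\Psi_{u+1}&\le4\sum_{j\notin J}(p_je^{b_j\cdot w_u})^q+N\Big[(6\ell^5N^{-a})^{1-\delta}N^{\delta a/2}\Big]^q\\&\le4\sum_{j\notin J}(p_je^{b_j\cdot w_u})^q+N^{-\kappa}.\end{aligned}$$

The last line uses that the bracket is at most $N^{-a(1-2\delta)}$ for large $N$, and that $q\ge q_0$. Since $G_{u+1}\subset G_u\in\mathcal F_u$, (A3) implies

$$\mathbb E[\Psi_{u+1};G_{u+1}]\le4\,\mathbb E[\Psi_u;G_u]+N^{-\kappa}.$$

Hence $\mathbb E[\Psi_T;G_T]\le4^{T+1}N^{-\kappa}=o(1)$.

If (A1) and (E1) hold, then $G_T$ occurs and $\Psi_T=\gamma_T(h_T\notin J)\ge1-\varepsilon\ge1/2$. By Markov's inequality this has probability $o(1)$. The main assertion follows.

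**Step 5: Arbitrary convex classes.** At the end of block $u$, the finite sets of past patterns lying in different classes have disjoint convex hulls. Strictly separate each pair of nonempty sets by a hyperplane. Let $P_j^u$ be the intersection of the resulting open half-spaces on the side of cell $j$, or the empty set if its class contains no pattern. Put $h_u=j$ on $P_j^u$ and $h_u=0$ elsewhere, and adjoin the label $0$ to $J$.

Every retained pattern presented so far receives its own code from $h_u$. These rules have at most $N^2(m+1)$ parameters, so now $\log\Gamma=O(N^2\ell^2)$. Take $\zeta=N^2\ell^3/M$, which is at most $\ell^3N^{1-a}$ when $M\ge N^{a+1}$. Then (E3) and (A1) follow as before. Steps 3 and 4 use only convexity and disjointness. This proves (i).

**Step 6: Pooled cells.** Let $W$ be the set of at most $N$ prototypes in use at the end of block $0$. Event (E2) holds for $W$ as before. Let $U_u$ be the set of points whose read-out at the end of block $u$ is not in $W$. We may give every cell a read-out, so $U_0=\varnothing$. The set $U_{u+1}\setminus U_u$ belongs to $\mathcal A$, and every pattern of block $u$ in it is lost.

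Suppose that at most $N^{2-2a}M$ patterns are lost, where $M\ge N^{2a}$. Outside an event of probability $o(1)$, Step 2 with $\varepsilon'=2\ell^3N^{2-2a}$ gives

$$\gamma_u(U_{u+1}\setminus U_u)\le\varepsilon'\ \ (u<T),\qquad\gamma_T(U_T)\ge1-\varepsilon'. \tag{A4}$$

Now $U_{u+1}\setminus U_u$ is a disjoint union of at most $N^2$ convex sets $Q=P_i^u\cap P_j^{u+1}$, all $\mathcal F_{u+1}$-measurable. Iterating Lemma 1 and (A3) gives

$$\mathbb E[\gamma_T(Q)\mid\mathcal F_{u+1}]\le\gamma_{u+1}(Q)^{q_{u+1}}\le\gamma_{u+1}(Q)^{q_0}.$$

Consider the $\mathcal F_{u+1}$-measurable event that $|w_u|^2\le\delta^2a\ell$ and $\gamma_u(U_{u+1}\setminus U_u)\le\varepsilon'$. On it, (A2) and concavity bound the sum over $Q$ by

$$N^2\Big[(2\ell^3N^{-2a})^{1-\delta}N^{\delta a/2}\Big]^{q_0}\le N^{-2\kappa}.$$

Since $U_T\subset\bigcup_{u<T}(U_{u+1}\setminus U_u)$, Markov's inequality shows that (A4) and (E1) hold together with probability at most $2TN^{-2\kappa}$. This proves (ii). ∎

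### Proof of Theorem 3

Take $\rho$ as the unit of length. Call a partition of a finite set *linear* if there is one affine function for each part, such that at every point the function of its own part is strictly largest. A linear partition is realized by a choice rule.

**Lemma 3.** *If each part of a linear partition is subdivided linearly, the resulting partition is linear. In particular, a finite tree of half-space tests induces a linear partition.*

*Proof.* Let $f_i$ realize the first partition, and let the functions $f_{ij}$ realize the subdivision of part $i$. Use $\Lambda f_i+f_{ij}$ with $\Lambda$ large. A single half-space test is linear, because its hyperplane can be shifted off the finite set. ∎

**Lemma 4.** *Let $r>1$. Start with the subspace $\{0\}$, and adjoin an arriving pattern whenever its distance from the current subspace exceeds $r$. If all patterns lie in $k$ unit balls, at most $d=k\big(1+16/(r^2-1)^2\big)$ are adjoined.*

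*Proof.* Let $c$ be the center of one ball. Once a pattern from this ball has been adjoined, the projection $c'$ of $c$ on the subspace satisfies $|c-c'|\le1$. Suppose that another pattern $\theta$ of the ball is adjoined, and put $v=\theta-c'$. Then $r<|v|\le2$, and

$$2v\cdot(c-c')=|v|^2+|c-c'|^2-|\theta-c|^2\ge r^2-1.$$

The new subspace contains the line $c'+\mathbb Rv$. Its squared distance from $c$ is therefore smaller by at least $(r^2-1)^2/16$. This can happen at most $16/(r^2-1)^2$ times. ∎

**Step 1: Groups and stages.** Run the construction in the proof of Theorem 1. It divides the patterns deterministically and irrevocably into at most $k$ groups, each within $2\sqrt k$ of its first pattern. A small perturbation removes ties, so this partition is linear on every trial. By Lemma 3 we may code the groups separately. Fix one, and move the origin to its first pattern.

Choose $1<r<r_1<\alpha$ and $a'$ with $a<a'<(r_1/r)^2$. Let $E_0=\{0\}\subset E_1\subset\cdots$ be the subspaces of Lemma 4, with orthogonal projections $\Pi_u$. They depend only on the schedule. *Stage $u$* lasts while $E_u$ is current. The subspace is updated before a pattern is coded, so a pattern coded in stage $u$ lies within $r$ of $E_u$.

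**Step 2: The detectors.** Draw independent standard Gaussian vectors $g_1,\dots,g_L$ in $\mathbb R^n$, and put

$$H_i=\{\theta:g_i\cdot\theta>\tau\},\qquad\tau=r\sqrt{2a'\log L}.$$

Detector $i$ is *in reserve* in stage $u$ if $|\Pi_ug_i|^2\le2d$. It is *released* at the start of the first stage $u(i)$ in which this fails, and it never returns to the reserve. Add a detector $H_0=\mathbb R^n$, with $u(0)=0$.

On release, detector $i$ receives a region $\Omega_i$. This is $H_i$ with all half-spaces $H_{i'}$ removed for which $i'$ is still in reserve, or is released in the same stage with $i'<i$. The region is fixed from then on. In every stage, the regions of the released detectors partition the complement of the union of the reserve half-spaces.

Call a pattern *exceptional* if it lies in a reserve half-space when presented. Otherwise it is *ordinary*, and lies in exactly one $\Omega_i$.

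Divide each $E_u$ into a grid of half-open cubes of side $(\alpha-r_1)/\sqrt d$, with $E_0$ counted as a single cube. At most $B_0=B_0(k,\alpha,a)$ cubes of each grid meet the ball of radius $2\sqrt k$. Code an ordinary pattern $\theta\in\Omega_i$ by the cell $(i,Q)$, where $Q$ is the cube of $E_{u(i)}$ containing $\Pi_{u(i)}\theta$. The prototype is the center of $Q$. For part (i), leave exceptional patterns uncoded.

On any trial, a tree of half-space tests computes the codes of all ordinary patterns so far. It tests the released detectors, latest stage first and by increasing index within a stage, and then locates the cube. Lemma 3 supplies classifying vectors. No ordinary pattern is ever recoded, and at most $kB_0(L+1)$ cells are used in all.

**Step 3: The probability of loss.** Fix a pattern $\theta$, presented in stage $u$. If detector $i$ is in reserve in some stage $v$, then $|g_i\cdot\Pi_v\theta|\le c_0$, where $c_0=2\sqrt{2dk}$.

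If $\theta$ is exceptional, then $g_i\cdot(\theta-\Pi_u\theta)>\tau-c_0$ for some $i$. Hence

$$\Pr\{\theta\text{ is exceptional}\}\le Le^{-(\tau-c_0)^2/2r^2}=L^{1-a'+o(1)}. \tag{A5}$$

Suppose that $\theta\in\Omega_i$ is ordinary but farther than $\alpha$ from its prototype, and put $v=u(i)$. Then $|\theta-\Pi_v\theta|>r_1$, and $\theta$ lies in no half-space that was in reserve in stage $v$.

Fix any $v$ with $|\theta-\Pi_v\theta|>r_1$. By Markov's inequality, each detector $j\ge1$ is in reserve in stage $v$ with probability at least $1/2$. Independently of $\Pi_vg_j$, the event $g_j\cdot(\theta-\Pi_v\theta)>\tau+c_0$ has probability at least $L^{-a'r^2/r_1^2-o(1)}$. Together these events put $\theta$ in a reserve half-space. The detectors are independent, $a'r^2/r_1^2<1$, and there are at most $d+1$ stages. So for some $\lambda>0$ and all large $L$,

$$\Pr\{\theta\text{ is ordinary and violates (A)}\}\le(d+1)e^{-L^\lambda}. \tag{A6}$$

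The sum of (A5) and (A6) is at most $L^{1-a}$ for large $L$. This proves (i).

**Step 4: Retaining the exceptions.** Give each distinct exceptional pattern a private cell, with itself as prototype. Use the same cell for all its repetitions. Draw one more Gaussian vector $g$. Almost surely, distinct patterns have distinct values of $g\cdot\theta$.

When detector $i$ is released, $\Omega_i$ contains some number $X_i$ of distinct earlier exceptional patterns. No later exceptional pattern can enter $\Omega_i$, since $\Omega_i$ is disjoint from every half-space still in reserve. At the moment of release, cut $\Omega_i$ into $X_i+1$ slabs by the hyperplanes orthogonal to $g$ through these patterns. Code the other patterns of $\Omega_i$ by the detector, the slab, and the cube, with prototypes as before.

No code ever changes. All codes are again computed by a tree. It tests the reserve half-spaces first, and these contain only exceptional patterns. It then tests the released detectors in the order of Step 2. Within each resulting region, thresholds on $g\cdot\theta$ isolate the exceptional patterns and separate the slabs, and further tests locate the cubes. Lemma 3 applies.

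If there are $X$ exceptional patterns in all, at most $X+B_0\big(k(L+1)+X\big)$ cells are needed. For $M\le L^a$, (A5) gives $\mathbb EX=o(L)$, so $X\le L$ with probability $1-o(1)$. By (A6) and a union bound, (A) holds for every pattern with probability $1-o(1)$. This proves (ii), with $B=1+B_0(2k+1)$. ∎

### Proof of Theorem 4

For the lower bounds put $a=(1+\eta)\alpha^2$. Theorem 2 with $M=\lceil N^a\rceil$ gives an expected lost fraction of at least $\frac12N^{1-a}$ on a random schedule. For each network, some fixed schedule does at least as badly. This is the lower bound in (2).

Given a large $M$, take $N=\lfloor M^{1/a}\rfloor$. By Theorem 2, every network with at most $N$ cells has a schedule on which it suffers a loss with probability greater than $1/2$. Thus $N^*(M)>M^{1/a}\ge M^{(1-\eta)/\alpha^2}$.

For the upper bounds choose $a$ with $\max\{1,\alpha^2/(1+\eta)\}<a<\alpha^2$. Apply Theorem 3(i) with $L=\lfloor N/B\rfloor$, and Theorem 3(ii) with $L=\lceil M^{1/a}\rceil$. Since $a>(1-\eta)\alpha^2$ and $1/a<(1+\eta)/\alpha^2$, the constant $B$ is absorbed for large $N$ and $M$. ∎
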